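# The Critical Gap for Transferable Source Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer conformal prediction borrows data from the sources whose conditional laws are close to that of the target. The existing guarantee for finding these sources assumes that the target conditional density can be estimated, which a small target sample rules out. We ask how much farther from the target the other sources must be for the transferring set to be recovered without such an estimate. For smooth conditional $f$-divergences, we determine the exact critical ratio. Above it, $O(h^{-1}\log K)$ target observations identify which of $K$ sources lie within divergence $h$, with no smoothness or dimension assumption. Below it, no sample size suffices. The ratio is always at least 2, and it equals 2 only for the Kullback-Leibler divergence with the target as first argument. The opposite direction needs $1+V$, where $V$ bounds the likelihood ratios between sources. The squared Hellinger distance needs 5 when the sources are unrestricted. For nonparametric regression with finite source samples, we obtain the minimax detection rate uniformly across the transition. Large source samples improve this rate if and only if the ratio exceeds 2.

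**Keywords:** Conditional Kullback-Leibler divergence; Minimax rate; Phase transition; Posterior drift; Transferability.

## 1. Introduction

Transfer learning improves inference for a small target sample by adding data from related sources (Li et al., 2022; Tian and Feng, 2023). Zhang et al. (2026) brought this idea to prediction intervals. Their transfer conformal prediction (TCP) method trains and calibrates on a transferring set $\mathcal A_h$ of sources whose conditional laws are within $h$ of the target's. When this set is unknown, they threshold an estimated conditional Kullback-Leibler (cKL) divergence.

One difficulty is that their detection guarantee needs a uniformly consistent estimate of the target conditional density. A target sample large enough to provide one would leave little need for transfer. A second concerns the divergence itself. Their Section 3.3 defines cKL with the source as first argument, whereas their Section 5.3 computes it with the target first. It is natural to ask whether this matters, and whether another divergence would do better.

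This paper treats both issues through one question. Suppose that at least one source is within divergence $h$ of the target, and that every source is either within $h$ or at least $\Gamma h$ away. *How large must $\Gamma$ be for the transferring set to be recoverable when the target itself cannot be learned?*

Earlier detection results give sufficient separation conditions in structured models. Tian and Feng (2023) compare cross-validated losses with a target-only fit. Tian (2026) proves consistency for single-index models when the number of informative sources is given. Chakraborty and Maity (2026) study the cost of adapting to unknown source biases, including the elimination of well-separated sources. To our knowledge, no exact separation constant has been found for this problem.

Three testing problems are also related. Tolerant testing compares one known law with the target, and its sample size grows with the domain (Canonne et al., 2022). Hypothesis selection asks only for one nearly closest candidate (Devroye and Lugosi, 2001; Baraud, 2011; Bousquet et al., 2019; Modak et al., 2025), so it does not decide which of the others are within $h$. For the squared Hellinger distance, Baraud's test followed by the triangle inequality solves our problem when $\Gamma>9$, whereas the critical value turns out to be 5. Finally, Gerber and Polyanskiy (2024) determine the sample sizes needed to decide which of two sampled laws generated a third sample. Their trade-off reappears on one side of our transition.

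Our contributions are as follows.

- We give an exact formula for the critical gap $\Gamma^*$ of a conditional $f$-divergence. We construct a rule that succeeds at every larger gap and prove that all rules fail at every smaller one.
- We show that $\Gamma^*\ge2$, with equality only for cKL with the target first. We compute $\Gamma^*$ in closed form for all power divergences.
- In nonparametric regression with unknown source functions, we find the smallest detectable level $h$, up to constants, as a function of the gap and both sample sizes. Its order changes at $\Gamma=2$.

Section 2 reviews divergences and plug-in detection. Section 3 presents the method, Section 4 its theory, and Section 5 concludes. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Conditional divergences

Let $q(y\mid x)$ and $p_k(y\mid x)$, $k=1,\dots,K$, be the target and source conditional densities with respect to a $\sigma$-finite measure $\nu$. Throughout, $f\in C^2(0,\infty)$ satisfies $f''>0$ and $f(1)=f'(1)=0$. Put $\Delta(p,z)=pf(z/p)$. It is extended to $p=0$ or $z=0$ by limits, with $\Delta(0,0)=0$. The function $\Delta$ is nonnegative, jointly convex and homogeneous of degree one. Define

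$$
D_k=\mathbb E\int\Delta\{p_k(y\mid X),q(y\mid X)\}\,d\nu(y),
$$

where $X$ follows the target covariate law.

The power divergences are generated by

$$
f_\gamma(t)=\frac{\gamma t+1-\gamma-t^\gamma}{\gamma(1-\gamma)},\qquad f_1(t)=t\log t-t+1,\qquad f_0(t)=t-1-\log t .
$$

We call $\gamma=1$ the *forward* cKL, $\mathbb E\int q\log(q/p_k)\,d\nu$, and $\gamma=0$ the *reverse* cKL, $\mathbb E\int p_k\log(p_k/q)\,d\nu$. The case $\gamma=1/2$ is a multiple of the squared Hellinger distance.

### 2.2 Plug-in source detection

Zhang et al. (2026) estimate $p_k$ and $q$, and keep the sources whose plug-in cKL is below a threshold $D_0$. Their Theorem 16 assumes that all these estimates are uniformly consistent. It also assumes that $|p_k-q|$ is small at every observation for informative sources, and large at every observation for the others. Continuous densities on an interval must cross, so the last requirement is restrictive. We instead measure both closeness and separation by the divergence $D_k$.

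## 3. Methodology

In this section the source densities are treated as known, which corresponds to very large source samples. Corollary 5 and Theorem 8 cover estimated sources.

### 3.1 Problem set-up and the critical gap

We observe i.i.d. target data $(X_i,Y_i)$, $i=1,\dots,n_0$. Both $q$ and the covariate law are unknown. The level-$h$ transferring set is

$$
\mathcal A_h=\{k:D_k\le h\}.
$$

For $\Gamma>1$, a configuration is *$(h,\Gamma)$-separated* if $\mathcal A_h\ne\emptyset$ and $D_k\ge\Gamma h$ for all $k\notin\mathcal A_h$.

**Assumption 1** *Either $1<V<\infty$ and $p_j\le Vp_k$ everywhere for all $j,k$, or $V=\infty$ and $f(t)/(1+t)$ is bounded.*

This assumption places no restriction on the target. Its second case also leaves the sources unrestricted, and includes the Hellinger distance.

Call a pair $(p,r)\in[0,\infty)^2\setminus\{(0,0)\}$ *allowed* if $V=\infty$, or if $p\le Vr$ and $r\le Vp$. Call $(A,B)\in[0,\infty)^2$ *admissible* if

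$$
\mathbb E\Delta(p,Z)\le A\,\Delta(p,\mathbb EZ)+B\,\mathbb E\Delta(r,Z) \tag{1}
$$

for every allowed $(p,r)$ and every random variable $Z$ with finitely many values in $(0,\infty)$. The *critical gap* is

$$
\Gamma^*=\Gamma^*(f,V)=\inf\{A+B:(A,B)\text{ is admissible}\}.
$$

The admissible set is closed, so the infimum is attained when it is finite.

Here $Z$ represents fluctuations of the target density that are too fine for the sample to resolve. Inequality (1) bounds the divergence of a source $p$ by two terms: the part that the sample can see, and the divergence of a reference source $r$.

**Remark 1** *The condition $\mathcal A_h\ne\emptyset$ cannot be dropped. Without it, the construction used for Theorem 4 defeats any gap with a single source: take $p=\mathbb EZ$ and scale $Z$ so that $\mathbb E\Delta(p,Z)>\Gamma$.*

### 3.2 Detection with sources as references

Suppose $\Gamma^*<\infty$, and fix an admissible pair with $A+B=\Gamma^*$. Lemma 10 provides, for each allowed pair, an affine function $\ell_{p,r}(z)=\psi(p,r)z+\chi(p,r)$ such that

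$$
\Delta(p,z)\le\ell_{p,r}(z)+B\Delta(r,z),\qquad \ell_{p,r}(z)\le A\Delta(p,z)\qquad(z\ge0). \tag{2}
$$

We take $\ell_{p,p}=0$ for all $p\ge0$. Because $\ell_{p,r}$ is affine, the integral of $\ell_{p_k,p_j}(q)$ has an unbiased estimator that needs no estimate of $q$.

**Algorithm 1** Source detection without target density estimation.

*Input:* target data, source densities, a level $h$ and a margin $\varepsilon\in(0,1]$.

1. *Comparison step.* For all $k,j$, compute $\widehat T_{kj}=n_0^{-1}\sum_iW_{kj}(X_i,Y_i)$, where
$$
W_{kj}(x,y)=\psi\{p_k(y\mid x),p_j(y\mid x)\}+\int\chi\{p_k(y'\mid x),p_j(y'\mid x)\}\,d\nu(y').
$$
2. *Thresholding step.* With $\eta=\varepsilon/(16\Gamma^*)$ and $D_0=(A+\varepsilon/2)h$, set
$$
\widehat{\mathcal A}=\Big\{k:\max_j\big(\widehat T_{kj}-2\eta\widehat T_{jk}\big)\le D_0\Big\}.
$$

*Output:* $\widehat{\mathcal A}$.

The maximum tries every source as the reference, so we need not know which sources are informative. The term $2\eta\widehat T_{jk}$ offsets the noise introduced by distant references.

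**Remark 2** *The statistics are explicit in the main cases. For $f_\gamma$ with $\gamma\notin(0,1)$, one can take $\ell_{p,r}$ to be the tangent to $\Delta(p,\cdot)$ at $r$. For forward cKL, this makes $\widehat T_{kj}$ the average of $\log(p_j/p_k)$, the statistic of Vuong (1989). For $\Delta(p,z)=(\sqrt p-\sqrt z)^2$ and $V=\infty$, one can take $(A,B)=(2,3)$ and*

$$
\ell_{p,r}(z)=2\Big\{\Big(1-\frac{\sqrt p}{\sigma}\Big)z+p-\sigma\sqrt p\Big\},\qquad \sigma=\max\Big\{\frac{\sqrt p}{2},\frac{\sqrt p+3\sqrt r}{4}\Big\}.
$$

*Affine lower bounds on $f$-divergences are standard (Nguyen et al., 2010). The first inequality in (2) is the additional property that we need.*

## 4. Theoretical properties

Section 4.1 shows that $\Gamma^*$ is the exact threshold, Section 4.2 evaluates it, and Section 4.3 treats nonparametric regression.

### 4.1 Source detection threshold

**Theorem 3 (Detection above the critical gap).** *Let Assumption 1 hold and $\Gamma^*<\infty$. There is a constant $C$, depending only on $f$ and $V$, with the following property. If $\mathcal A_h\neq\emptyset$, $\xi\in(0,1)$ and*

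$$
n_0\ge\frac{C\log(2K/\xi)}{\varepsilon^2h}, \tag{3}
$$

*then with probability at least $1-\xi$,*

$$
\mathcal A_h\subseteq\widehat{\mathcal A}\subseteq\{k:D_k<(\Gamma^*+\varepsilon)h\}.
$$

*On this event, $\widehat{\mathcal A}=\mathcal A_h$ whenever the configuration is $(h,\Gamma^*+\varepsilon)$-separated.*

**Theorem 4 (Impossibility below the critical gap).** *Let $f$ and $V$ be as in Assumption 1, and let $1<\Gamma<\Gamma^*\le\infty$. Let $X$ be uniform on $[0,1]$ in all domains, and let $\nu$ be Lebesgue measure on $[0,1]$. There are constants $0<l<u<\infty$ such that, for every small enough $h$, some two sources satisfying Assumption 1 have the following property. For every $n_0$ and every possibly randomized rule $\widetilde{\mathcal A}$,*

$$
\sup_q\Pr(\widetilde{\mathcal A}\ne\mathcal A_h)\ge\tfrac12 .
$$

*The supremum is over the targets with $l\le q\le u$ for which the configuration is $(h,\Gamma)$-separated.*

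The required target sample size thus jumps at $\Gamma^*$ from infinity to a quantity free of dimension and smoothness. Theorem 3 does not involve the source covariate laws, so it permits covariate shift. Theorem 4 holds under pure posterior drift, even for rules that know $h$ and both sources.

Accurate estimates of the sources can replace the true densities.

**Corollary 5 (Estimated sources).** *Let $\Gamma^*<\infty$, $\varepsilon\in(0,1]$ and $\sqrt h\le1-1/V$, and let the configuration be $(h,\Gamma^*+\varepsilon)$-separated. Condition on source samples that are independent of the target data. Suppose that they yield conditional densities $\widehat p_k$ satisfying Assumption 1 and*

$$
|\widehat p_k-p_k|\le\kappa\varepsilon\sqrt h\,\min\{\widehat p_k,p_k\},
$$

*where $\kappa>0$ is a small constant depending only on $f$ and $V$. Run Algorithm 1 with the $\widehat p_k$, level $h'=\{1+\varepsilon/(8\Gamma^*)\}h$ and margin $\varepsilon/2$. If (3) holds with $4C$ in place of $C$, the output equals $\mathcal A_h$ with probability at least $1-\xi$.*

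On the event $\widehat{\mathcal A}=\mathcal A_h$, TCP with the detected set coincides with TCP with the oracle set. Their coverage probabilities therefore differ by at most $\xi$.

**Remark 6** *The order $h^{-1}\log K$ in (3) is optimal for small $h$. Take $p_k=1+\delta R_k(y)$ on $[0,1]$, where the $R_k$ are the Rademacher functions, and let $q$ be one of the $p_k$. For a suitable $\delta^2\asymp h$, these $K$ configurations are separated and have distinct transferring sets. Their pairwise KL divergences are $O(h)$, so Fano's inequality gives the claim.*

### 4.2 Values of the critical gap

**Theorem 7 (Optimality of forward cKL).** *Let $f$ and $V$ be as in Assumption 1.*

*(a) We have $\Gamma^*(f,V)\ge2$, with equality if and only if $f$ is a positive multiple of $f_1$.*

*(b) If $\gamma\notin(0,1)$ and $V<\infty$, then $\Gamma^*(f_\gamma,V)=1+V^{|1-\gamma|}$.*

*(c) If $\gamma\in(0,1)$ and $V\le\infty$, then*

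$$
\Gamma^*(f_\gamma,V)=1+\Big(t_*^{1-\gamma}-\frac{t_*-1/V}{1-1/V}\Big)^{-1},\qquad t_*=\max\Big[\frac1V,\ \Big\{(1-\gamma)\Big(1-\frac1V\Big)\Big\}^{1/\gamma}\Big].
$$

Table 1: Critical gaps of common conditional divergences.

| Divergence | Range of $V$ | $\Gamma^*$ |
|---|---|---|
| Forward cKL | $V<\infty$ | $2$ |
| Reverse cKL | $V<\infty$ | $1+V$ |
| Pearson, $\int(q-p_k)^2/p_k$ | $V<\infty$ | $1+V$ |
| Neyman, $\int(q-p_k)^2/q$ | $V<\infty$ | $1+V^2$ |
| Squared Hellinger | $V\le3+2\sqrt2$ | $1+\sqrt V$ |
| Squared Hellinger | $3+2\sqrt2\le V<\infty$ | $1+4V(V-1)/(V+1)^2$ |
| Squared Hellinger | $V=\infty$ | $5$ |

Theorem 7 justifies the use of cKL for source detection, provided that the target is the first argument. In that direction, unresolved fluctuations of the target add the same amount to every $D_k$. One informative source caps this amount at $h$, which explains the value 2. In the reverse direction, the same fluctuations can cost one source $V$ times as much as another. No fixed gap then works for all $V$.

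### 4.3 Nonparametric regression with finite source samples

The targets in Theorem 4 are rough. We now show that the transition persists under smoothness, where it changes the rate. Suppose that in domain $k=0,\dots,K$,

$$
X\sim\mathrm{Unif}[0,1]^d,\qquad Y\mid X\sim\mathcal N\{\mu_k(X),1\}.
$$

Every $\mu_k$ is unknown and lies in the unit ball of the Hölder space $C^s$. Domain $0$ is the target, with $n_0\ge2$ observations. Each source has $N\ge n_0$ observations, and all samples are independent. Both directions of cKL now equal $D_k=\|\mu_k-\mu_0\|_2^2/2$.

**Theorem 8 (Minimax detection rate).** *Fix $K\ge2$, $s\ge d/4$, $\xi\in(0,1/4)$ and $\Gamma_0\in(1,2)$. For $\Gamma\in[\Gamma_0,3]$, put $\varepsilon=\max\{\Gamma-2,0\}$ and*

$$
h^*=\min\Big\{n_0^{-\frac{4s}{4s+d}},\ \ \frac1{\varepsilon^2n_0}+\frac1\varepsilon\,(n_0N)^{-\frac{2s}{4s+d}}\Big\},
$$

*where the second entry is infinite if $\varepsilon=0$. There are constants $c_*,C_*>0$, depending only on $K,s,d,\xi,\Gamma_0$, such that the following hold.*

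*(a) If $C_*h^*\le h\le1$, some rule recovers $\mathcal A_h$ with probability at least $1-\xi$ in every $(h,\Gamma)$-separated configuration.*

*(b) If $0<h\le c_*h^*$, every rule fails with probability at least $1/4$ in some such configuration.*

For $\Gamma\le2$, including $\Gamma=2$ itself, the rate does not depend on $N$. Unlimited source data then give the same rate as $n_0$ observations per source. For a fixed $\Gamma>2$, source observations substitute for target observations through the product $n_0N$. The parametric rate $1/n_0$ is reached once $N\gtrsim n_0^{1+d/(2s)}$. Both regimes improve on $n_0^{-2s/(2s+d)}$, the squared error with which the target sample alone can estimate $\mu_0$.

**Remark 9** *The first entry of $h^*$ is the classical signal detection rate (Ingster and Suslina, 2003). For fixed $\varepsilon$, the second has the form found by Gerber and Polyanskiy (2024). Theorem 8 locates the switch between them at exactly $\Gamma=2$, and gives the sharp dependence on $\Gamma-2$.*

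## 5. Conclusion and Future Work

The transferring set can be recovered without learning the target when the gap exceeds $\Gamma^*$, and cannot when it is smaller. Among smooth $f$-divergences, forward cKL alone achieves the smallest possible value, 2. In nonparametric regression, the same constant decides whether abundant source data improve the detection rate.

Several questions remain open. We have not settled the boundary case $\Gamma=\Gamma^*$ for general $f$, or the dependence of Theorem 8 on a growing $K$. Our thresholds use $h$, so a data-driven choice of the level would be useful. The results are theoretical, and the finite-sample behavior of Algorithm 1 remains to be studied numerically.

## Appendix A. Technical proofs

The letter $c$ denotes a positive constant that may change between lines. It depends only on $f$ and $V$, except in the proof of Theorem 8, where it depends on the parameters fixed there.

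The ratio $f(t)/(\sqrt t-1)^2$ extends to a positive continuous function on $(0,\infty)$. Its limits at $0$ and $\infty$ are positive, and they are finite when $V=\infty$. Hence there are $c_0,c_1>0$ such that

$$
\Delta(p,z)\ge c_0(\sqrt p-\sqrt z)^2\ \ (p,z\ge0),\qquad \Delta(p,r)\le c_1(\sqrt p-\sqrt r)^2\ \ ((p,r)\text{ allowed}). \tag{A.1}
$$

Every admissible pair satisfies

$$
A\ge1,\qquad B\ge1. \tag{A.2}
$$

For the first bound, take $Z\equiv r\ne p$ in (1). For the second, take a nonconstant $Z$ and $p=r=\mathbb EZ$.

Write $\omega(p,r)=|\sqrt p-\sqrt r|/(\sqrt p+\sqrt r)\le1$, with $\omega(0,0)=0$.

### A.1 Some lemmas

**Lemma 10** *There are Borel functions $\psi,\chi$, vanishing when $p=r$, such that (2) holds for all allowed pairs and for $p=r=0$. They satisfy $|\psi|\le c\,\omega$ and $|\chi|\le c|p-r|$. Moreover, for allowed pairs and $z\ge0$,*

$$
\Delta(p,z)\le c\{\Delta(r,z)+(\sqrt p-\sqrt r)^2\}. \tag{A.3}
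$$

**Lemma 11** *Suppose $\mathcal A_h\ne\emptyset$, and let $T_{kj}=\mathbb E\widehat T_{kj}$. Then all $D_k$ are finite and*

$$
D_k-BD_j\le T_{kj}\le AD_k. \tag{A.4}
$$

*For $\eta\in(0,1]$, with probability at least $1-2K^2\exp(-n_0\eta^2h/c)$,*

$$
|\widehat T_{kj}-T_{kj}|\le\eta(D_k+D_j+h)\quad\text{for all }k,j. \tag{A.5}
$$

### A.2 Proofs of lemmas

**Proof of Lemma 10.** Fix an allowed pair and put $g=\Delta(p,\cdot)-B\Delta(r,\cdot)$ on $(0,\infty)$. Its concave envelope is $\bar g(z)=\sup\{\mathbb Eg(Z):\mathbb EZ=z\}$, with $Z$ finitely valued. By (1), $\bar g\le A\Delta(p,\cdot)$.

Separate the hypograph of $\bar g$ from the strict epigraph of the convex function $A\Delta(p,\cdot)$. Both sets project onto $(0,\infty)$, so the separating line is not vertical. This gives (2) for $z>0$, and a limit gives it for $z=0$.

Among all solutions $(\psi,\chi)$, choose the one of least norm. The solution sets are closed and convex, and their graph is closed over the allowed pairs. The least norm is therefore lower semicontinuous in $(p,r)$, so the selection has a Borel graph and is Borel. When $p=r$, including $p=r=0$, the zero function satisfies (2) because $B\ge1$.

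For $p\ne r$, evaluating (2) at $z=p$ and $z=r$ gives

$$
-B\Delta(r,p)\le\ell_{p,r}(p)\le0\le\ell_{p,r}(r)\le A\Delta(p,r).
$$

By (A.1), $|\psi||p-r|\le c(\sqrt p-\sqrt r)^2$, that is, $|\psi|\le c\,\omega$. Since $\omega p\le|p-r|$, we also get $|\chi|\le|\ell_{p,r}(p)|+|\psi|p\le c|p-r|$.

Finally, (2) gives $\Delta(p,z)\le B\Delta(r,z)+\ell_{p,r}(r)+c\,\omega|z-r|$. Because $\omega\sqrt r\le|\sqrt p-\sqrt r|$,

$$
\omega|z-r|\le(\sqrt z-\sqrt r)^2+2\omega\sqrt r\,|\sqrt z-\sqrt r|\le2(\sqrt z-\sqrt r)^2+(\sqrt p-\sqrt r)^2.
$$

Together with (A.1), this proves (A.3). ∎

**Proof of Lemma 11.** By Lemma 10,

$$
|W_{kj}|\le c\,\omega(p_k,p_j)+c\int|p_k-p_j|\,d\nu\le c.
$$

Thus $T_{kj}=\mathbb E\int\ell_{p_k,p_j}(q)\,d\nu$ converges absolutely. Integrating (2) gives $D_k\le T_{kj}+BD_j$ and $T_{kj}\le AD_k$. Choosing $j\in\mathcal A_h$ shows that every $D_k$ is finite, and (A.4) follows.

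Write $H^2(p,p')=\mathbb E\int(\sqrt p-\sqrt{p'})^2d\nu$. From $q\le2p_k+2(\sqrt q-\sqrt{p_k})^2$ we obtain

$$
\mathbb E\int\omega(p_k,p_j)^2q\,d\nu\le2H^2(p_k,p_j)+2H^2(p_k,q).
$$

Cauchy-Schwarz gives $\mathbb E(\int|p_k-p_j|\,d\nu)^2\le4H^2(p_k,p_j)$. The triangle inequality for $H$ and (A.1) now yield $\mathbb EW_{kj}^2\le c(D_k+D_j)$.

By Bernstein's inequality, the bound in (A.5) fails for a given pair with probability at most $2\exp\{-n_0\eta^2(D_k+D_j+h)/c\}$. A union bound finishes the proof. ∎

### A.3 Proofs of theorems

**Proof of Theorem 3.** For large $C$, (A.5) holds with $\eta=\varepsilon/(16\Gamma^*)$ and probability at least $1-\xi$. On this event, $S_{kj}=\widehat T_{kj}-2\eta\widehat T_{jk}$ is within $2\eta(D_k+D_j+h)$ of its mean.

Let $D_k\le h$. For every $j$, (A.4) and (A.2) give

$$
\begin{aligned}
S_{kj}&\le AD_k-2\eta(D_j-BD_k)+2\eta(D_k+D_j+h)\\
&\le\{A+2\eta(B+2)\}h\le(A+4\eta\Gamma^*)h<D_0 .
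\end{aligned}
$$

Hence $k\in\widehat{\mathcal A}$.

Now let $D_k\ge(\Gamma^*+\varepsilon)h$, and take $j\in\mathcal A_h$. Then

$$
\begin{aligned}
S_{kj}&\ge D_k-BD_j-2\eta AD_j-2\eta(D_k+D_j+h)\\
&\ge\{A+\varepsilon-2\eta(\Gamma^*+\varepsilon+A+2)\}h\ge(A+\varepsilon-6\eta\Gamma^*)h>D_0 .
\end{aligned}
$$

Hence $k\notin\widehat{\mathcal A}$. ∎

**Proof of Theorem 4.** We first extract a hard instance from the definition of $\Gamma^*$. For an allowed pair with $p,r>0$ and a finitely valued $Z>0$, put

$$
U=\mathbb E\Delta(p,Z),\qquad U'=\Delta(p,\mathbb EZ),\qquad U''=\mathbb E\Delta(r,Z).
$$

By homogeneity, the finite sums of the vectors $(U-\Gamma U',\,U-\Gamma U'')$ form a convex cone. Suppose that it misses the open positive quadrant. Separation then gives $\lambda\in[0,1]$ with $U\le\lambda\Gamma U'+(1-\lambda)\Gamma U''$ for all such triples. By continuity this extends to all allowed pairs, contradicting $\Gamma<\Gamma^*$.

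After a common rescaling, there are therefore triples $(p^{(i)},r^{(i)},Z^{(i)})$, $i=1,\dots,I$, with

$$
\sum_iU_i>\Gamma,\qquad\sum_iU'_i<1,\qquad\sum_iU''_i<1. \tag{A.6}
$$

Collect them into vectors $\mathbf p,\mathbf r,\mathbf Z$, taking the coordinates of $\mathbf Z$ independent.

For $\mathbf z\in(0,\infty)^I$ and small $h$, let $\pi_{\mathbf z}$ be the following density on $[0,1]$. It equals $z_i$ on $((i-1)h,ih]$ and $(1-h\sum_iz_i)/(1-Ih)=1+O(h)$ elsewhere. Since $f(1)=f'(1)=0$,

$$
\int\Delta(\pi_{\mathbf z'},\pi_{\mathbf z})\,dy=h\sum_i\Delta(z_i',z_i)+O(h^2), \tag{A.7}
$$

uniformly over the finitely many vectors used below. Their densities lie between two positive constants that do not depend on $h$.

Take the sources $p_1(\cdot\mid x)=\pi_{\mathbf p}$ and $p_2(\cdot\mid x)=\pi_{\mathbf r}$. They satisfy Assumption 1 for small $h$. We compare two targets.

*The flat target* is $q(\cdot\mid x)=\pi_{\mathbb E\mathbf Z}$. By (A.6), (A.7) and Jensen's inequality, $D_1<h$ and $D_2<h$ for small $h$. Thus $\mathcal A_h=\{1,2\}$.

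*The random target* is obtained by dividing the covariate space into $M$ equal intervals. On the $m$th interval, set $q(\cdot\mid x)=\pi_{\mathbf Z_m}$, where the $\mathbf Z_m$ are independent copies of $\mathbf Z$. By (A.6), (A.7) and the law of large numbers, $D_1>\Gamma h$ and $D_2<h$ with probability tending to one as $M\to\infty$. On that event, the configuration is separated and $\mathcal A_h=\{2\}$.

It remains to apply a collision argument, as in Bousquet et al. (2019). With probability at least $1-n_0^2/M$, the target covariates fall in distinct intervals. Since $\mathbf z\mapsto\pi_{\mathbf z}$ is affine, $\mathbb E\pi_{\mathbf Z}=\pi_{\mathbb E\mathbf Z}$. Given such covariates, the responses therefore have the same law under the mixture as under the flat target. The two error probabilities of any rule thus sum to at least $1-o(1)$ as $M\to\infty$. ∎

**Proof of Corollary 5.** Let $\lambda=\kappa\varepsilon\le1$, and suppose that $r>0$ and $|r'-r|\le\lambda\sqrt h\,r$. Write $r'=(1-\lambda)r+\lambda p$, so that $|p-r|\le\sqrt h\,r$. Then $(p,r)$ is allowed and $(\sqrt p-\sqrt r)^2\le hr$. Convexity and (A.3) give

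$$
\Delta(r',z)\le\Delta(r,z)+c\lambda\{\Delta(r,z)+hr\}.
$$

This also holds trivially when $r=r'=0$.

Let $D_k'$ be the divergence computed with $\widehat p_k$. Applying the last bound in both directions and integrating, we get

$$
D_k'\le D_k+c\lambda(D_k+h),\qquad D_k\le D_k'+c\lambda(D_k'+h).
$$

For small $\kappa$, it follows that $D_k'\le h'$ for $k\in\mathcal A_h$. For the other sources, $D'_k\ge(\Gamma^*+3\varepsilon/4)h\ge(\Gamma^*+\varepsilon/2)h'$. Theorem 3 now applies to the $\widehat p_k$. ∎

**Proof of Theorem 7.** (a) The bound $\Gamma^*\ge2$ follows from (A.2), and equality for $f_1$ is the case $\gamma=1$ of (b). For uniqueness, we use the idea that a loss minimized by the mean must be a Bregman divergence (Banerjee et al., 2005).

If $\Gamma^*=2$, then $(1,1)$ is admissible. Taking $p=\mathbb EZ=1$ in (1) shows that $r\mapsto\mathbb E\Delta(r,Z)$ has a local minimum at $r=1$. Hence $\mathbb Eg(Z)=0$ whenever $\mathbb EZ=1$, where $g(t)=f(t)-tf'(t)$.

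Applying this to variables with two values $t_1<1<t_2$ gives $g(t_1)/(t_1-1)=g(t_2)/(t_2-1)$. So $g$ is affine, and $tf''(t)=-g'(t)$ is a positive constant. Together with $f(1)=f'(1)=0$, this makes $f$ a positive multiple of $f_1$.

(b) Put $\beta=1-\gamma$. By homogeneity we may assume $\mathbb EZ=1$. Direct calculation gives $\mathbb E\Delta(p,Z)=\Delta(p,1)+p^\beta J$, where $J=\mathbb Ef_\gamma(Z)\ge0$. Thus (1) reads

$$
(p^\beta-Br^\beta)J\le(A-1)\Delta(p,1)+B\Delta(r,1). \tag{A.8}
$$

For $\gamma\notin(0,1)$, $J$ is unbounded. If $\gamma\ge1$, let $Z$ take a large value $L$ with probability $1/(2L)$. If $\gamma\le0$, let $Z$ be close to zero with probability $1/2$. Therefore (A.8) forces $B\ge V^{|\beta|}$, and (A.2) gives $A\ge1$. Conversely, $(1,V^{|\beta|})$ satisfies (A.8).

(c) Now $J=(1-\mathbb EZ^\gamma)/(\gamma\beta)$ has infimum $0$ and supremum $1/(\gamma\beta)$. For $A\ge1$, (A.8) therefore holds for all $Z$ if and only if

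$$
Ap^\beta\le\gamma(A-1+B)+\beta\{(A-1)p+Br\}.
$$

The worst case is $r=p/V$. Put $x=A-1+B$ and $y=A-1+B/V$. The weighted AM-GM inequality gives $\inf_{p>0}(\gamma x+\beta yp)/p^\beta=x^\gamma y^\beta$. Admissibility is thus equivalent to $A\le x^\gamma y^\beta$.

Write $y=tx$. The constraints $A\ge1$ and $B\ge0$ become $1/V\le t\le1$, and $A=1+x(t-1/V)/(1-1/V)$. The condition is now

$$
x\Big(t^\beta-\frac{t-1/V}{1-1/V}\Big)\ge1.
$$

The bracket is concave in $t$ and is maximized over $[1/V,1]$ at $t_*$. Since $A+B=1+x$, the formula follows. ∎

**Verification of Remark 2.** For $\gamma\notin(0,1)$, we have $(A,B)=(1,V^{|\beta|})$. The function $\Delta(p,\cdot)-B\Delta(r,\cdot)$ has second derivative $(p^\beta-Br^\beta)z^{\gamma-2}\le0$. It shares its tangent at $r$ with the convex function $\Delta(p,\cdot)$, which gives (2).

For the Hellinger case, put $a=\sqrt p$, $b=\sqrt r$ and $w=\sqrt z$. Then $\ell_{p,r}(z)=2(w-a)^2-(2a/\sigma)(w-\sigma)^2$, and $0\le2a/\sigma\le4$. So it suffices to show that

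$$
4(w-\sigma)^2\le(w-a)^2+3(w-b)^2 .
$$

If $a\le3b$, then $\sigma=(a+3b)/4$ and this is convexity of the square. Otherwise $\sigma=a/2$, and the right side minus the left side is $2(a-3b)w+3b^2\ge0$. ∎

**Proof of Theorem 8(a).** We use projection U-statistics, as in Laurent (1996). Fix $\eta\in(0,1)$. Let $\Phi(x)\in\mathbb R^M$ list an orthonormal basis of the piecewise polynomials of degree at most $\lfloor s\rfloor$ on a regular grid, and put $\theta_k=\int\mu_k\Phi$. Taylor's theorem gives

$$
0\le D_k-\tfrac12\|\theta_k-\theta_0\|^2\le cM^{-2s/d}.
$$

Choose $M\asymp(\eta h)^{-d/(2s)}$ so that the right side is at most $\eta h/2$.

In domain $k$, the vectors $Y_i\Phi(X_i)$ have mean $\theta_k$. Their covariance is at most $2I_M$, because $\mathbb E(Y^2\mid X)\le2$. Let $\theta_k+e_k$ be their average. Let $G_k$ be the average of their inner products over pairs of distinct observations, and let $G_k^\circ$ be the same statistic for the centered vectors. Define

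$$
\widehat D_k=\tfrac12(G_k+G_0)-\langle\theta_k+e_k,\theta_0+e_0\rangle .
$$

Since $G_k=\|\theta_k\|^2+2\langle\theta_k,e_k\rangle+G_k^\circ$, we have $\widehat D_k=\frac12\|\theta_k-\theta_0\|^2+\zeta_k+\zeta_0$, where

$$
\zeta_k=\langle\theta_k-\theta_0,e_k-e_0\rangle-\langle e_k,e_0\rangle+\tfrac12G_k^\circ,\qquad\zeta_0=\tfrac12G_0^\circ .
$$

The covariance bound and $N\ge n_0$ give

$$
\mathbb E\zeta_k^2\le c\Big(\frac{D_k}{n_0}+\frac{M}{n_0N}\Big),\qquad\mathbb E\zeta_0^2\le\frac{cM}{n_0^2}.
$$

By Chebyshev's inequality, the event

$$
|\widehat D_k-\zeta_0-D_k|\le\eta(D_k+h)\quad\text{for all }k\ge1 \tag{A.9}
$$

fails with probability at most

$$
\frac{c}{\eta^2hn_0}+\frac{c\,(\eta h)^{-(4s+d)/(2s)}}{n_0N}. \tag{A.10}
$$

Similarly, $\Pr(|\zeta_0|>\eta h)\le c(\eta h)^{-(4s+d)/(2s)}/n_0^2$.

Suppose that the first entry attains the minimum in $h^*$, and take $\eta=(\Gamma_0-1)/16$. For large $C_*$, both (A.9) and $|\zeta_0|\le\eta h$ hold with probability at least $1-\xi$. Then $\widehat D_k\le(1+3\eta)h$ on $\mathcal A_h$, and $\widehat D_k\ge(\Gamma_0-4\eta)h$ off it. Thresholding $\widehat D_k$ at $(1+\Gamma_0)h/2$ recovers $\mathcal A_h$.

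Otherwise $\varepsilon>0$, and we take $\eta=\varepsilon/16$. For large $C_*$, (A.10) is at most $\xi$. The term $\zeta_0$ may now be large, but it cancels in $\widehat D_k-\min_j\widehat D_j$. By (A.9), this difference is at most $(1+3\eta)h$ for $k\in\mathcal A_h$. For $k\notin\mathcal A_h$, comparison with an informative source shows that it is at least

$$
(1-\eta)\Gamma h-\eta h-(1+2\eta)h\ge(1+\varepsilon-6\eta)h .
$$

Thresholding the difference at $(1+\varepsilon/2)h$ recovers $\mathcal A_h$. ∎

**Proof of Theorem 8(b).** Split the cube into two halves. Divide half $i\in\{1,2\}$ into a regular grid of $M_i$ boxes, where $M_i$ is a $d$th power. In each box, place a rescaled copy of a fixed smooth bump with integral zero and support inside the box. Multiply the copies by independent uniform signs. Let $g_i$ be their sum over half $i$, normalized so that $\|g_i\|_2=1$. Then $1,g_1,g_2$ are orthonormal, $\|g_i\|_\infty\le c$ and $\|g_i\|_{C^s}\le cM_i^{s/d}$.

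For $a,b\in[0,1]$ with $2ab=\varepsilon$, take the sources

$$
\mu_1=\sqrt{2h}\,\big(\sqrt{1-a^2}-ag_1\big),\qquad\mu_2=\dots=\mu_K=0,
$$

and the hypotheses

$$
H_0:\ \mu_0=0,\qquad H_1:\ \mu_0=\sqrt{2h}\,\big(bg_1+\sqrt{1-b^2}\,g_2\big).
$$

Under $H_0$, $D_1=h$ and every source is informative. Under $H_1$, $D_k=h$ for $k\ge2$, while $D_1=(2+\varepsilon)h\ge\Gamma h$. Both configurations are separated, and their transferring sets differ.

Take $M_2\asymp h^{-d/(2s)}$. Since $h\le c_*h^*$, at least one of the following cases applies.

- (i) $\varepsilon^2n_0h\le2c_*$. Take $a=1$, $b=\varepsilon/2$ and $M_1=1$.
- (ii) $0<\varepsilon h\le2c_*(n_0N)^{-2s/(4s+d)}$. Take $a=b=\sqrt{\varepsilon/2}$ and $M_1\asymp(\varepsilon h)^{-d/(2s)}$.

With small fixed proportionality constants, and $h\le c_*$ small, all the functions lie in the unit ball of $C^s$.

The source data $\mathcal S$ have the same law under both hypotheses. Following Gerber and Polyanskiy (2024), we condition on them. The likelihood ratio $L$ of $H_1$ to $H_0$ satisfies

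$$
\mathbb E_0L^2=\mathbb E\Big(\int e^{\mu_0\mu_0'}\,dx\Big)^{n_0},
$$

where $\mu_0,\mu_0'$ are conditionally independent draws from the $H_1$ law of the target function given $\mathcal S$.

The function $\mu_0^2$ is deterministic and at most $ch\le1$. On box $m$ we have $\mu_0\mu_0'=\rho_m\mu_0^2$, where $\rho_m$ is the product of the two signs. Put $t_m=n_0\int_{\text{box }m}\mu_0^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$
\mathbb E_0L^2\le e^{cn_0h^2}\,\mathbb E\exp\Big(\sum_mt_m\rho_m\Big).
$$

Here $t_m=2n_0hb^2/M_1$ on the first half, and $t_m\le2n_0h/M_2$ on the second.

Condition on the source covariates, so that the $\rho_m$ become independent. Let $\lambda_m$ be the sum of $2ha^2g_1(X)^2$ over the covariates $X$ of source 1 that lie in box $m$. Then $\lambda_m=0$ on the second half, and $\sum_m\lambda_m\le cNha^2$.

Two posterior draws of a sign have the same joint law as the true sign and one posterior draw. Therefore, with $\mathcal Z$ standard normal,

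$$
\mathbb E\rho_m=\mathbb E\tanh\big(\lambda_m+\sqrt{\lambda_m}\,\mathcal Z\big)\le\min\{1,\lambda_m\},
$$

because $\tanh$ is odd, 1-Lipschitz and bounded by one. It follows that

$$
\mathbb Ee^{t_m\rho_m}=\cosh(t_m)\{1+\tanh(t_m)\,\mathbb E\rho_m\}\le\exp\big(t_m^2/2+t_m\min\{1,\lambda_m\}\big).
$$

Multiplying over the boxes gives a bound that does not depend on the source covariates:

$$
\log\mathbb E_0L^2\le c\Big\{n_0h^2+\frac{n_0^2h^2}{M_2}+\frac{(n_0hb^2)^2}{M_1}+\frac{n_0hb^2}{M_1}\min(M_1,Nha^2)\Big\}.
$$

The first two terms tend to zero with $c_*$, because $h\le c_*n_0^{-4s/(4s+d)}$ and $s\ge d/4$. In case (i), the last two are $O(c_*)$. In case (ii), since $N\ge n_0$, they are at most $c\,n_0N(\varepsilon h)^{(4s+d)/(2s)}$, which also tends to zero with $c_*$.

For small $c_*$ we thus have $\mathbb E_0L^2\le2$, so the total variation distance between the hypotheses is at most $1/2$. Every rule then errs with probability at least $1/4$ under one of them, and hence for some value of the signs. ∎
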